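# THE EXACT WORST-CASE COST OF SWITCHING BETWEEN PROPOSAL COMPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture proposal can cross modes faster if it avoids the component that explains the current state, but the Metropolis–Hastings (MH) step may then reject more often. For a non-atomic target equivalent to the mixture, more switching is known to be harmless for every observable exactly when a calibration identity holds. Under the same assumptions, we find the exact worst-case cost of switching whether or not that identity holds. Lowering the retention parameter from $\tau_2$ to $\tau_1$ multiplies the sum of long-run variance and target variance by at most $(1+\tau_2\delta)/(1+\tau_1\delta)$, where $\delta$ is an explicit calibration defect. No smaller factor is valid, for any such target. When $\tau_1\le0\le\tau_2$, we also find the exact factor for long-run variance alone. Both factors depend only on statewise acceptance probabilities, and neither requires a spectral gap. Finally, consider any two proposals that are reversible for the mixture and never propose the current state. We show that their MH kernels can be covariance ordered only if the proposals satisfy a joint form of calibration.

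## 1 INTRODUCTION

Markov chain Monte Carlo (MCMC) on a multimodal target needs moves that connect distant regions. A mixture $q=\sum_a v_ar_a$ of fitted densities supplies such moves, and an MH step keeps the target $\pi$ invariant. Once the densities are fixed, the sampler must still decide which component to use. We study how much precision this decision can cost.

Anonymous (2026) considers *scalar switching*, in which a parameter $\tau$ controls how often the current component is retained. The value $\tau=0$ gives independent proposals from $q$, and negative values favor a change of component. Theorem 1 of that paper treats non-atomic targets equivalent to $q$. It shows that lowering $\tau$ increases no lag-one covariance if and only if the components are *calibrated*, meaning that the law of $W=\pi/q$ under $r_a$ does not depend on $a$.

Calibration is an exact identity, so fitted components will rarely satisfy it. The theorem then says that some observable gets worse, without saying by how much. One cause of loss is easy to see: the chain waits longer at states where acceptance has fallen. Switching also redirects the accepted moves, which could create bottlenecks that acceptance probabilities do not reveal.

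Our main result shows that the second effect adds nothing to the worst case. Let $\alpha_\tau(x)$ be the acceptance probability at $x$, and let $\delta=\operatorname{ess\,sup}\alpha_1/\alpha_0-1$. For every non-atomic target equivalent to $q$ and all admissible $\tau_1<\tau_2$, the MH kernels satisfy

$$\sup_f\frac{\operatorname{avar}(f,M_{\tau_1})+\operatorname{Var}_\pi f}{\operatorname{avar}(f,M_{\tau_2})+\operatorname{Var}_\pi f}=\operatorname{ess\,sup}\frac{\alpha_{\tau_2}}{\alpha_{\tau_1}}=\frac{1+\tau_2\delta}{1+\tau_1\delta}.$$

Here $\operatorname{avar}$ is asymptotic variance, and $f$ ranges over nonconstant square-integrable observables with finite denominator. The earlier theorem identifies when this number equals one.

**Contributions.** We compute the factor above, and the exact factor for asymptotic variance alone when $\tau_1\le0\le\tau_2$ (Theorem 1). Two further theorems concern general $q$-reversible proposals that never propose the current state. Acceptance determines both factors whenever an antithetic proposal is compared with a positive one (Theorem 2). With no sign assumption, joint calibration is necessary for covariance ordering. This gives an exact criterion for any two reversible selectors under an overlap condition (Theorem 4). We also bound the variance of individual observables under antithetic or positive proposals (Proposition 3), and bound $\delta$ by total variation and weight errors (Corollary 5). Appendix A contains the proofs.

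## 2 RELATED WORK

**Mixture proposals and switching.** Tran et al. (2016) develop proposals that are reversible for a mixture. The closest work is Anonymous (2026), from which we take the switching rule and the notion of calibration. That paper also treats switching along one contrast, and gives an additive variance bound for bounded observables under independent mixing. Its comparisons between switching rules decide whether an ordering holds. We measure the size of its failure and allow general selectors.

**Kernel comparison.** Off-diagonal domination orders asymptotic variances (Peskun, 1973; Tierney, 1998). Covariance ordering is equivalent to variance ordering (Mira & Leisen, 2009; Salmon & Rosenthal, 2026). Domination up to a constant gives variance bounds of the form studied here (Zanella, 2020; Roy, 2024), but requires an inequality for every pair of states. Our condition involves only the total acceptance from each state. Bertholom et al. (2026) prove Peskun orderings among multiple-try independence samplers. Kim & Rao (2026) give conditions, including bounded $W$, under which MH inherits a spectral gap from a reversible proposal. Deligiannidis & Lee (2018) determine which observables have finite variance under independence MH.

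**Proof techniques.** We use the variational formula of Caracciolo et al. (1990) and the level-set representation of MH kernels in Rudolf & Ullrich (2013). Our oscillating test functions play the role of the within-region observables of Anonymous (2026). Lemma A.1 adapts the classical ground-state substitution, and Lemma A.2 adapts the truncation proof of the weak maximum principle. The new step is to combine these for a signed difference of proposals with at most one positive direction.

## 3 WORST-CASE VARIANCE UNDER MH CORRECTION

Throughout, $\pi$ and $q$ are equivalent probability measures on a standard Borel space. Fix a version of $W=d\pi/dq$ with values in $(0,\infty)$. We write $\pi(f)=\int f\,d\pi$ and $\|f\|^2=\pi(f^2)$, and use $L_0^2$ for centered square-integrable functions. For a stationary $\pi$-reversible chain with kernel $M$, let

$$\operatorname{avar}(f,M)=\lim_{n\to\infty}n^{-1}\operatorname{Var}\Big(\sum_{i=1}^nf(X_i)\Big)\in[0,\infty],\qquad \mathcal E(f)=\langle f,f-Mf\rangle_\pi .$$

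A *proposal* is a $q$-reversible Markov kernel $Q$. Its MH kernel $M_Q$ accepts a candidate $z$ from $x$ with probability $1\wedge W(z)/W(x)$. The acceptance probability at $x$ is

$$\alpha_Q(x)=\int\Big(1\wedge\frac{W(z)}{W(x)}\Big)Q(x,dz)\in(0,1].$$

Subscripts on $Q$ carry over to $M$, $\mathcal E$ and $\alpha$. We call $Q$ *moving* if $Q(x,\{x\})=0$ almost everywhere.

**Selectors and the calibration defect.** Let $q=\sum_{a=1}^Kv_ar_a$ with $2\le K<\infty$ and all $v_a>0$, and put $g_a=v_a\,dr_a/dq$. A *selector* is a stochastic matrix $T$ that is reversible for $v$. It defines the proposal

$$Q_T(x,dz)=\sum_{a,b}g_a(x)T(a,b)\,r_b(dz),$$

which is moving when $\pi$ is non-atomic. Scalar switching uses $T_\tau(a,b)=\tau\mathbf 1\{a=b\}+(1-\tau)v_b$ for $\tau_{\min}\le\tau\le1$, where $\tau_{\min}=-\min_av_a/(1-v_a)$. Define the *calibration defect*

$$\delta=\operatorname{ess\,sup}\frac{\alpha_1}{\alpha_0}-1,\qquad\text{where}\quad \frac{\alpha_1(x)}{\alpha_0(x)}=\sum_ag_a(x)\frac{r_a(W\wedge t)}{q(W\wedge t)}\bigg|_{t=W(x)}.\tag{1}$$

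It is the largest relative gain in acceptance from keeping the current component.

We compare two kernels $M_-$ and $M_+$ through three inequalities, each required for all $f\in L_0^2(\pi)$:

$$\mathcal E_+(f)\le R\,\mathcal E_-(f),\tag{2}$$

$$\operatorname{avar}(f,M_-)+\|f\|^2\le R\big(\operatorname{avar}(f,M_+)+\|f\|^2\big),\tag{3}$$

$$\operatorname{avar}(f,M_-)\le R\operatorname{avar}(f,M_+).\tag{4}$$

The *best constant* is the infimum of the valid $R\in(0,\infty)$, or $\infty$ if there is none. At $R=1$, Equation (2) is covariance ordering, written $M_-\preceq M_+$.

**Theorem 1 (The exact cost of switching).** *Let $\pi$ be non-atomic and equivalent to $q$. Then $0\le\delta\le1/|\tau_{\min}|$, and $\delta=0$ if and only if the components are calibrated. For $\tau_{\min}\le\tau_1<\tau_2\le1$, take $M_-=M_{\tau_1}$ and $M_+=M_{\tau_2}$.*

*(a) The best constant in both (2) and (3) is*

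$$\frac{1+\tau_2\delta}{1+\tau_1\delta},\tag{5}$$

*read as $\infty$ if the denominator vanishes.*

*(b) If $\tau_1\le0\le\tau_2$, the best constant in (4) is*

$$\operatorname{ess\,sup}\frac{2/\alpha_{\tau_1}-1}{2/\alpha_{\tau_2}-1}.\tag{6}$$

The constants are exact for each individual target and mixture. No moment of $W$ beyond $q(W)=1$ is assumed. Equation (5) also gives a tuning rule. Relative to independent mixing, a choice $\tau<0$ costs at most a factor $1+\eta$ in (3) if and only if $|\tau|\delta\le\eta/(1+\eta)$.

Local moves can be included. When finite, the constants remain valid after replacing $M_\pm$ by $(1-\lambda)P+\lambda M_\pm$, for any $\pi$-reversible $P$ and $0<\lambda\le1$. They also remain valid for targets with atoms. In these two settings they need not be best (Appendix A.4).

**A two-block example.** Anonymous (2026) mixes uniform proposals on $(0,1)$ and $(1,2)$ with equal weights, for a blockwise uniform target with masses $(4/5,1/5)$. Moving from $\tau=0$ to $\tau=-4/5$ raises the normalized variance of one within-block observable from $2.20$ to $5.15$.

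Here $\delta=3/5$, so (5) equals $25/13$. Acceptance falls from $5/8$ to $13/40$ on the first block and stays at one on the second. Thus (6) equals $(67/13)/(11/5)\approx5.15/2.20$. No square-integrable observable loses more than the one in that example.

**Antithetic and positive proposals.** Call $Q$ *antithetic* if $\langle u,Qu\rangle_q\le0$ for all $u\in L_0^2(q)$, and *positive* if the reverse inequality holds. Since

$$\langle u,Q_\tau u\rangle_q=(1-\tau)\,q(u)^2+\tau\sum_av_a\,r_a(u)^2,\tag{7}$$

scalar switching is antithetic for $\tau\le0$ and positive for $\tau\ge0$. The next result needs no mixture structure.

**Theorem 2 (Acceptance determines the worst case).** *Let $Q_-$ be antithetic and $Q_+$ positive, and let both be moving. The best constant in (2) and (3) is $\operatorname{ess\,sup}\alpha_+/\alpha_-$. The best constant in (4) is $\operatorname{ess\,sup}\,(2/\alpha_--1)/(2/\alpha_+-1)$. Both are at least one.*

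Write $Q_-\preceq Q_+$ if $\langle u,(Q_+-Q_-)u\rangle_q\ge0$ for all $u\in L^2(q)$. This weaker assumption would not suffice. Appendix A.8 gives such a pair with acceptance ratio at most two and arbitrarily large variance ratio.

**Individual observables.** The identity behind Theorem 2 separates time spent waiting at a state from movement between levels of $W$. Define

$$\Gamma_Q(t)=\langle W\wedge t,\,Q(W\wedge t)\rangle_q>0,\qquad t>0.$$

For scalar switching, (7) expresses $\Gamma_Q$ through the $K$ laws of $W$.

**Proposition 3 (Variance of one observable).** *For $f\in L_0^2(\pi)$, let $F(t)=\pi(f\mathbf 1\{W>t\})$ and*

$$V_Q(f)=\pi\Big(f^2\Big(\frac2{\alpha_Q}-1\Big)\Big)+2\int_0^\infty\frac{F(t)^2}{\Gamma_Q(t)}\,dt.\tag{8}$$

*If $Q$ is antithetic, then $\operatorname{avar}(f,M_Q)\le V_Q(f)$. If $Q$ is positive, then $\operatorname{avar}(f,M_Q)\ge V_Q(f)$.*

Independent proposals belong to both classes, so equality holds for them. The first term of (8) is then the lower bound of Deligiannidis & Lee (2018). This equality case is closely related to the diagonalization of Liu (1996), and we claim no priority for it.

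## 4 GENERAL SELECTORS AND FITTED WEIGHTS

A richer selector might seem able to improve every observable without calibration. A conservation law prevents this. For every proposal $Q$,

$$q(\alpha_Q)+\int_0^\infty\mathcal E_Q\big(\mathbf 1\{W>t\}\big)\,\frac{dt}{t^2}=1.\tag{9}$$

A moving proposal that dominates another must do at least as well in both terms, so it must match both. Call $Q_-$ and $Q_+$ *jointly calibrated* if, for almost every $x$, the law of $W$ is the same under $Q_-(x,\cdot)$ and $Q_+(x,\cdot)$.

**Theorem 4 (Calibration is necessary beyond scalar switching).** *Let $Q_-$ and $Q_+$ be any moving proposals.*

*(a) If $M_-\preceq M_+$, then $Q_-$ and $Q_+$ are jointly calibrated. If $Q_-\preceq Q_+$, the converse holds.*

*(b) Suppose the proposals come from selectors $T_-$ and $T_+$, and that $\mathbb E_q[gg^\top\mid W]$ is nonsingular with positive probability. Let $\Delta=T_+-T_-$, and let $\nu_b$ be the law of $W$ under $r_b$. Then $M_-\preceq M_+$ if and only if*

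$$\operatorname{diag}(v)\Delta\ \text{ is positive semidefinite}\qquad\text{and}\qquad\sum_b\Delta(a,b)\,\nu_b=0\ \text{ for all }a.\tag{10}$$

Part (a) covers, for example, a deterministic $q$-preserving involution without fixed points. It shows that a moving proposal can dominate independent mixing only if the proposed value of $W$ is independent of the current state.

We call the nonsingularity assumption in (b) *overlap*. For components with disjoint supports, it says that $\nu_1,\dots,\nu_K$ dominate a common nonzero measure. It cannot be omitted (Appendix A.8).

**Why fitted weights limit the loss.** Although $\delta$ is a supremum over states, it is controlled by average fitting errors.

**Corollary 5 (Calibration defect and fitting error).** *Let $\varepsilon=\sup_B|\pi(B)-q(B)|$. Then*

$$1+\delta\le\frac1{1-\varepsilon}\,\max_a\frac{\pi(g_a)}{v_a}.\tag{11}$$

*If the positive weights $v$ minimize $\mathrm{KL}(\pi\|\sum_av_ar_a)$ and the minimum is finite, then $\delta\le\varepsilon/(1-\varepsilon)$. If $r_a=\pi(\cdot\mid B_a)$ for a partition $(B_a)$, then $\delta=\max_a\pi(B_a)/v_a-1$ for any positive weights.*

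For comparison, take components with disjoint supports and $\tau<0$. The smallest value of the density $dQ_\tau(x,\cdot)/dq$ is $1-\tau/\tau_{\min}$. At $\tau=0.8\,\tau_{\min}$, the setting used by Anonymous (2026), off-diagonal comparison with independent mixing therefore gives $R=5$ in (3), however good the fit. With four equal KL-optimal weights and $\varepsilon=0.3$, Equations (5) and (11) give $R\le35/31<1.13$.

## 5 LIMITATIONS

The exact constant for asymptotic variance alone is proved only for $\tau_1\le0\le\tau_2$. For other pairs, our exact results concern (2) and (3). With atoms or added local moves, we obtain upper bounds only. Both proposals must be reversible for the same $q$, so we do not compare different mixture weights. The results concern stationary variance per iteration under the MH acceptance rule, and we report no experiments. Our comparisons with Anonymous (2026) rely on its main text, including the summaries it gives of its appendices.

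## 6 CONCLUSION

For a non-atomic target equivalent to the mixture, one number $\delta$ fixes the best constants in (2) and (3) across the whole scalar switching family. Calibration is the case $\delta=0$. Other reversible selectors cannot avoid a calibration requirement. However, a mixture that is close to the target in total variation and has KL-optimal weights has small $\delta$.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## REFERENCES

Anonymous. Improving multimodal MCMC with learned proposal mixtures. Submission to ICLR 2027, 2026.

François Bertholom, Randal Douc, and François Roueff. Theoretical comparison of independent-based samplers. arXiv:2612.35556, 2026.

Sergio Caracciolo, Andrea Pelissetto, and Alan D. Sokal. Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *Journal of Statistical Physics*, 60:1–53, 1990.

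George Deligiannidis and Anthony Lee. Which ergodic averages have finite asymptotic variance? *The Annals of Applied Probability*, 28(4):2309–2334, 2018.

Minhyeok Kim and Vinayak Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381, 2026.

Jun S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6(2):113–119, 1996.

Antonietta Mira and Fabrizio Leisen. Covariance ordering for discrete and continuous time Markov chains. *Statistica Sinica*, 19(2):651–666, 2009.

Peter H. Peskun. Optimum Monte Carlo sampling using Markov chains. *Biometrika*, 60(3):607–612, 1973.

Vivekananda Roy. A geometric approach to informed MCMC sampling. arXiv:2406.09010, 2024.

Daniel Rudolf and Mario Ullrich. Positivity of hit-and-run and related algorithms. *Electronic Communications in Probability*, 18(49):1–8, 2013.

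Geoffrey T. Salmon and Jeffrey S. Rosenthal. Comparing the efficiency of general state space reversible MCMC algorithms. *Advances in Applied Probability*, 58(3):1063–1093, 2026.

Luke Tierney. A note on Metropolis–Hastings kernels for general state spaces. *The Annals of Applied Probability*, 8(1):1–9, 1998.

Minh-Ngoc Tran, Michael K. Pitt, and Robert Kohn. Adaptive Metropolis–Hastings sampling using reversible dependent mixture proposals. *Statistics and Computing*, 26(1–2):361–381, 2016.

Giacomo Zanella. Informed proposals for local MCMC in discrete spaces. *Journal of the American Statistical Association*, 115(530):852–865, 2020.

## A PROOFS

For $t>0$, write

$$I_t=\mathbf 1\{W>t\},\qquad W_t=W\wedge t,\qquad m(t)=q(I_t),\qquad\mu(t)=q(W_t)=\int_0^tm(s)\,ds.$$

The function $\mu$ is positive and concave, so $t/\mu(t)$ is nondecreasing. Also $t\,m(t)\le\mu(t)\le t$. Since $q(W)=1$, we have $\int_0^\infty m\,dt=1$ and $t\,m(t)\to0$ as $t\to\infty$. Primes denote derivatives in $t$, defined almost everywhere.

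For a proposal $Q$, the measure $S_Q(dx,dz)=q(dx)Q(x,dz)$ is symmetric, and

$$\mathcal E_Q(u)=\tfrac12\iint\big(u(x)-u(z)\big)^2\big(W(x)\wedge W(z)\big)\,dS_Q,$$

$$W(x)\,\alpha_Q(x)=\int\big(W(x)\wedge W(z)\big)\,Q(x,dz).$$

The quantities $S_Q$, $\mathcal E_Q$, $\alpha_Q$ and $\Gamma_Q$ are linear in $Q$. We use the same formulas for any finite real linear combination $D$ of proposals.

### A.1 An identity for the Dirichlet form

Call $\psi:(0,\infty)\to\mathbb R$ a *profile* if it is bounded and locally Lipschitz, with $\int_0^\infty\psi'(t)^2q(W_t^2)\,dt<\infty$. For $u\in L^2(\pi)$, put

$$H_D(u,\psi)=\pi\big(\alpha_D\,(u-\psi(W))^2\big)+\int_0^\infty\Gamma_D\,\psi'^2\,dt,\qquad\xi_t=(u-\psi(t))I_t-\psi'(t)W_t.$$

**Lemma A.1.** *For every $u\in L^2(\pi)$ and every profile $\psi$,*

$$\mathcal E_D(u)=H_D(u,\psi)-\int_0^\infty\langle\xi_t,D\xi_t\rangle_q\,dt.\tag{A.1}$$

*If $u$ is bounded, then $\psi_u(t)=q(uW_t)/\mu(t)$ is a profile, and for this profile $q(\xi_t)=0$ for almost every $t$.*

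*Proof.* By linearity, assume $D=Q$ is a proposal. We have $\int q(u^2I_t)\,dt=\pi(u^2)$ and $\int m\,dt=1$, so $\xi\in L^2(dt\otimes q)$. By Cauchy–Schwarz, both $\xi_t(x)\xi_t(z)$ and $\psi'(t)^2W_t(x)W_t(z)$ are integrable for $dt\otimes S_Q$.

Fix $x,z$. By symmetry, suppose $w=W(x)\le\tilde w=W(z)$. Put $p(t)=u(x)-\psi(t)$ and $\tilde p(t)=u(z)-\psi(t)$. Expanding the product gives

$$\xi_t(x)\xi_t(z)-\psi'(t)^2W_t(x)W_t(z)=\begin{cases}(t\,p\,\tilde p)',&t<w,\\[2pt] \tfrac w2(\tilde p^{\,2})',&w<t<\tilde w,\\[2pt] 0,&t>\tilde w.\end{cases}$$

Since $\psi$ is bounded, $t\,p\,\tilde p\to0$ as $t\to0$. The integral over $t$ is therefore

$$w\,p(w)\tilde p(w)+\tfrac w2\big[\tilde p(\tilde w)^2-\tilde p(w)^2\big]=\tfrac w2\big[p(w)^2+\tilde p(\tilde w)^2-(u(x)-u(z))^2\big].$$

Integrating the right side against $S_Q$ gives $\pi(\alpha_Q(u-\psi(W))^2)-\mathcal E_Q(u)$. Fubini's theorem proves (A.1).

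For bounded $u$, the function $\psi_u$ is locally Lipschitz and $|\psi_u|\le\|u\|_\infty$. Differentiation gives $\mu\psi_u'=q((u-\psi_u(t))I_t)$, which is the claim $q(\xi_t)=0$. It also gives $|\psi_u'|\le2\|u\|_\infty m/\mu$. Using $q(W_t^2)\le t\mu$ and $tm\le\mu$, we obtain

$$\psi_u'^2\,q(W_t^2)\le4\|u\|_\infty^2\,m,$$

which is integrable. ∎

We record three consequences. Taking $\psi=0$, and then also $u=1$, gives the usual level-set formulas

$$\mathcal E_D(u)=\pi(\alpha_Du^2)-\int_0^\infty\langle uI_t,D(uI_t)\rangle_q\,dt,\qquad\pi(\alpha_D)=\int_0^\infty\langle I_t,DI_t\rangle_q\,dt.\tag{A.2}$$

Extend the term *antithetic* to any $D$ with $\langle h,Dh\rangle_q\le0$ on $L_0^2(q)$. Then

$$\mathcal E_D(u)\ge H_D(u,\psi_u)\qquad\text{for antithetic }D\text{ and bounded }u.\tag{A.3}$$

A positive proposal is self-adjoint and fixes constants, so its quadratic form is nonnegative on all of $L^2(q)$. Hence

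$$\mathcal E_Q(u)\le H_Q(u,\psi)\qquad\text{for positive }Q,\ u\in L^2(\pi),\text{ and every profile }\psi.\tag{A.4}$$

### A.2 A maximum principle

For signed $D$, the bound (A.3) involves two coefficients, $\alpha_D$ and $\Gamma_D$. The next lemma shows that the sign of the first controls the sign of the second.

**Lemma A.2.** *Suppose $D$ is antithetic and $\alpha_D\ge0$ almost everywhere. Then $\Gamma_D(t)\ge0$ for all $t>0$, and $\mathcal E_D(u)\ge0$ for all $u\in L^2(\pi)$.*

*Proof.* Write $\Gamma=\Gamma_D$, and let $C$ be the sum of the absolute values of the coefficients in $D$. Then $|DW_t|\le Ct$. The function $\Gamma$ is locally Lipschitz, with $\Gamma'=2\langle I_t,DW_t\rangle_q$. Thus $|\Gamma|\le Ct\mu$ and $|\Gamma'|\le2Ctm$. Set

$$G=\Gamma/\mu^2,\qquad\chi=\min\{1,\max\{-G,0\}\}.$$

We will show that $\chi=0$. By its definition,

$$\chi G\le-\chi^2,\qquad\chi'G'=-\chi'^2\quad\text{almost everywhere}.\tag{A.5}$$

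Fix $L<\infty$. We have $|G|\le Ct/\mu$ and $|t\chi'|\le|tG'|\le4C(t/\mu)^2$, and these are bounded on $(0,L]$. These bounds justify both uses of Fubini's theorem below, and the boundary terms at zero vanish.

*Step 1: use the acceptance inequality.* For all $x,z$,

$$\int_0^LI_t(x)\big(\chi(t)W_t(z)\big)'\,dt=\chi\big(W(x)\wedge L\big)\,\big(W(x)\wedge W(z)\wedge L\big).$$

Integrate against $S_D$, and split according to whether $W(x)\le L$. This gives

$$\begin{aligned}\int_0^L\Big[\chi\langle I_t,DI_t\rangle_q+\tfrac12\chi'\Gamma'\Big]dt&=\pi\big(\alpha_D\,\chi(W)\mathbf 1\{W\le L\}\big)+\chi(L)\langle I_L,DW_L\rangle_q\\&\ge-CL\,m(L).\end{aligned}\tag{A.6}$$

*Step 2: use the antithetic property.* The function $I_t-(m/\mu)W_t$ has $q$-mean zero. Since $\Gamma'=\mu^2G'+2m\mu G$,

$$\langle I_t,DI_t\rangle_q\le\frac m\mu\Gamma'-\frac{m^2}{\mu^2}\Gamma=m\mu G'+m^2G.$$

By (A.5), the integrand on the left of (A.6) is therefore at most

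$$\chi\,(m\mu G'+m^2G)+m\mu\chi'G+\tfrac12\mu^2\chi'G'=m\,(\mu\chi G)'-\tfrac12\mu^2\chi'^2.$$

*Step 3: let $L$ grow.* Since $m(t)=q(W>t)$, Fubini's theorem and (A.5) give

$$\int_0^Lm\,(\mu\chi G)'\,dt=q\big((\mu\chi G)(W\wedge L)\big)\le-q\big((\mu\chi^2)(W)\,\mathbf 1\{W\le L\}\big).$$

Combining this with (A.6),

$$q\big((\mu\chi^2)(W)\,\mathbf 1\{W\le L\}\big)+\tfrac12\int_0^L\mu^2\chi'^2\,dt\le CL\,m(L).$$

The left side is nonnegative and nondecreasing in $L$, while the right side tends to zero. Hence $\chi'=0$ almost everywhere and $\chi(W)=0$ almost surely. As $\chi$ is locally Lipschitz, it is constant, and that constant is zero. Thus $\Gamma\ge0$.

Equation (A.3) now gives $\mathcal E_D(u)\ge0$ for bounded $u$. The form $\mathcal E_D$ is continuous on $L^2(\pi)$, so the inequality extends to all $u$. ∎

### A.3 From variances to forms and acceptance

For a $\pi$-reversible kernel $M$ and $f\in L_0^2(\pi)$, the variational formula of Caracciolo et al. (1990) states that

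$$N(f):=\tfrac12\big(\operatorname{avar}(f,M)+\|f\|^2\big)=\sup_{u\in L^2(\pi)}\big\{2\langle f,u\rangle_\pi-\mathcal E(u)\big\}.\tag{A.7}$$

Irreducibility is not needed. By the spectral theorem, both sides equal the integral of $s\mapsto(1-s)^{-1}$ against the spectral measure of $f$, with $1/0=\infty$.

**Lemma A.3.** *Let $M_\pm$ be $\pi$-reversible, and let $R>0$ and $\theta\ge0$. The following are equivalent:*

$$N_-(f)+\theta\|f\|^2\le R\,N_+(f)\qquad\text{for all }f\in L_0^2(\pi),\tag{A.8}$$

$$\mathcal E_+(u+\theta y)\le R\big(\mathcal E_-(u)+\theta\|y\|^2\big)\qquad\text{for all }u,y\in L^2(\pi).\tag{A.9}$$

*Proof.* By (A.7),

$$N_-(f)+\theta\|f\|^2=\sup_{u,y}\big\{2\langle f,u+\theta y\rangle_\pi-\mathcal E_-(u)-\theta\|y\|^2\big\},$$

$$R\,N_+(f)=\sup_h\big\{2\langle f,h\rangle_\pi-\mathcal E_+(h)/R\big\}.$$

Thus (A.9) implies (A.8). Conversely, fix $u,y$, and put $h=u+\theta y$ and $f=(h-M_+h)/R$. The second supremum is attained at this $h$ and equals $\mathcal E_+(h)/R$. The first is at least $2\mathcal E_+(h)/R-\mathcal E_-(u)-\theta\|y\|^2$. Rearranging (A.8) gives (A.9). ∎

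With $\theta=0$, the lemma shows that (2) and (3) are equivalent. With $R\ge1$ and $\theta=(R-1)/2$, Equation (A.8) is (4).

**Lemma A.4.** *If $Q_\pm$ are moving proposals and (A.9) holds, then*

$$\frac1{\alpha_-}+\theta\le\frac R{\alpha_+}\qquad\text{almost everywhere}.\tag{A.10}$$

*Proof.* Choose successively finer finite measurable partitions that eventually separate any two points. Let $\sigma_n$ assign independent uniform signs to the cells of the $n$th partition. Let $C_n$ be the set of pairs of states that share a cell. For a moving proposal $Q$ and bounded $h$, averaging over the signs gives

$$\mathbb E\,\mathcal E_Q(\sigma_nh)=\pi(\alpha_Qh^2)-\iint_{C_n}h(x)h(z)\big(W(x)\wedge W(z)\big)\,dS_Q\longrightarrow\pi(\alpha_Qh^2).$$

The limit follows by dominated convergence, because $C_n$ decreases to the diagonal, which is $S_Q$-null.

For a measurable set $B$, apply (A.9) to $u=\sigma_n\mathbf 1_B$ and $y=\sigma_n\alpha_-\mathbf 1_B$. Average over the signs and let $n\to\infty$ to obtain

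$$\pi\big(\alpha_+(1+\theta\alpha_-)^2\mathbf 1_B\big)\le R\,\pi\big(\alpha_-(1+\theta\alpha_-)\mathbf 1_B\big).$$

Since $B$ is arbitrary, $\alpha_+(1+\theta\alpha_-)\le R\alpha_-$ almost everywhere. ∎

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Denote the two essential suprema in the statement by $R_0$ and $R_*$. The operator $Q_+-Q_-$ annihilates constants and is nonnegative on $L_0^2(q)$. By (A.2), $\pi(\alpha_+)\ge\pi(\alpha_-)$. Hence $\alpha_+\ge\alpha_-$ on a set of positive measure, so $R_0\ge1$ and $R_*\ge1$.

*The constant in (2) and (3).* If $R_0<\infty$, then $D=Q_--Q_+/R_0$ is antithetic and $\alpha_D\ge0$. Lemma A.2 gives (2) with $R=R_0$. Conversely, Lemma A.4 with $\theta=0$ shows that (2) forces $R\ge R_0$. Lemma A.3 transfers both statements to (3).

*Validity of $R_*$ in (4).* Suppose $R=R_*<\infty$, and let $\theta=(R-1)/2$. The definition of $R_*$ gives (A.10). In particular, $\alpha_+\le R\alpha_-$. Lemma A.2, applied to $Q_--Q_+/R$, then gives $\Gamma_+\le R\,\Gamma_-$.

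For real numbers $p$ and $y$, Cauchy–Schwarz and (A.10) give

$$\alpha_+(p+\theta y)^2\le\alpha_+\Big(\frac1{\alpha_-}+\theta\Big)(\alpha_-p^2+\theta y^2)\le R\,(\alpha_-p^2+\theta y^2).$$

Take bounded $u$ and any $y\in L^2(\pi)$, and apply this pointwise with $p=u-\psi_u(W)$. Together with (A.4) and (A.3), it yields

$$\begin{aligned}\mathcal E_+(u+\theta y)&\le H_+(u+\theta y,\psi_u)\\&\le R\big(H_-(u,\psi_u)+\theta\|y\|^2\big)\\&\le R\big(\mathcal E_-(u)+\theta\|y\|^2\big).\end{aligned}$$

By continuity, this holds for all $u\in L^2(\pi)$. Lemma A.3 gives (4).

*Optimality of $R_*$.* If (4) holds with $R\ge1$, Lemmas A.3 and A.4 give (A.10) with $\theta=(R-1)/2$. That inequality is equivalent to $R\ge R_*$.

It remains to exclude $R<1$. By (A.4) with $\psi=0$, we have $\mathcal E_+(u)\le\|u\|^2$. Equation (A.7) then gives $\operatorname{avar}(f,M_+)\ge\|f\|^2$. So (4) with $R<1$ would imply (3) with constant $(1+R)/2<1$, contradicting $R_0\ge1$. ∎

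**Proof of Theorem 1.** Put $s=\alpha_1/\alpha_0-1$. By linearity, $\alpha_\tau=\alpha_0(1+\tau s)$. Since $r_a\le q/v_a$, Equation (1) gives

$$-1<s\le\frac1{\min_av_a}-1=\frac1{|\tau_{\min}|}.$$

By (A.2) and (7),

$$\pi(\alpha_0s)=\int_0^\infty\sum_av_a\big(r_a(W>t)-q(W>t)\big)^2\,dt\ge0.$$

This is the acceptance slope $D_W$ of Anonymous (2026). It follows that $\delta\ge0$. If $\delta=0$, the integral vanishes, so the laws of $W$ under the components coincide. Conversely, calibration gives $s=0$ by (1).

Because $\tau_{\min}<\tau_2\le1$, we have $1+\tau_2z>0$ for $z\in(-1,\delta]$. The map $z\mapsto(1+\tau_1z)/(1+\tau_2z)$ is continuous and decreasing on that interval. Therefore

$$c:=\operatorname{ess\,inf}\frac{\alpha_{\tau_1}}{\alpha_{\tau_2}}=\frac{1+\tau_1\delta}{1+\tau_2\delta}\in[0,1].$$

Let $D=Q_{\tau_1}-cQ_{\tau_2}$, so that $\alpha_D\ge0$. We claim that $\mathcal E_D\ge0$. There are two cases.

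- If $\tau_1\le c\tau_2$, then $D$ is antithetic by (7), and Lemma A.2 applies.
- If $\tau_1>c\tau_2$, then $c<1$ and $D=(1-c)Q_\gamma$, where $\gamma=(\tau_1-c\tau_2)/(1-c)\in(0,\tau_1]$. Thus $D$ is a positive multiple of a proposal.

Hence (2) holds with $R=1/c$ when $c>0$. Since $\pi$ is non-atomic, both proposals are moving, and Lemma A.4 shows that any valid $R$ satisfies $Rc\ge1$. Lemma A.3 completes part (a). Part (b) follows from Theorem 2 and (7). ∎

**Atoms and local moves.** The assumption that the proposals are moving entered only through Lemma A.4. The constants are therefore valid without it.

For local moves, take $R\ge1$ and $\theta\in\{0,(R-1)/2\}$. The pair $(P,P)$ satisfies (3) and (4), so it satisfies (A.9). That inequality is preserved under convex combinations of pairs of kernels. Lemma A.3 then gives the stated bounds for $(1-\lambda)P+\lambda M_\pm$.

### A.5 Proof of Proposition 3

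Drop the subscript $Q$, and put

$$U=\pi(f^2/\alpha)+\int_0^\infty F^2/\Gamma\,dt.$$

Then $V(f)=2U-\|f\|^2$, so we must compare $N(f)$ with $U$. Since $\pi(f)=0$, Fubini's theorem gives, for every profile $\psi$,

$$\pi\Big(f\,\psi\big((W\vee n^{-1})\wedge n\big)\Big)=\int_{1/n}^nF\psi'\,dt.\tag{A.11}$$

Suppose $Q$ is antithetic. Take bounded $u$ and $\psi=\psi_u$. Use $2F\psi'\le F^2/\Gamma+\Gamma\psi'^2$ in (A.11), and let $n\to\infty$ by dominated convergence on the left. This gives

$$2\pi\big(f\psi(W)\big)\le\int_0^\infty F^2/\Gamma\,dt+\int_0^\infty\Gamma\psi'^2\,dt.$$

Pointwise, we also have $2f(u-\psi(W))\le f^2/\alpha+\alpha(u-\psi(W))^2$. Integrating this and adding the two bounds gives

$$2\langle f,u\rangle_\pi\le U+H(u,\psi_u)\le U+\mathcal E(u),$$

where the last step is (A.3). Bounded functions are dense in $L^2(\pi)$, so $N(f)\le U$.

Suppose $Q$ is positive. The function $F$ is bounded, and $\Gamma$ is continuous and positive. Hence

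$$\psi(t)=\int_0^t\frac{F(s)}{\Gamma(s)}\mathbf 1_{[1/n,n]}(s)\,ds$$

is a profile. Let $u=\psi(W)+(f/\alpha)\mathbf 1\{\alpha>1/n\}$. By (A.4) and (A.11),

$$N(f)\ge2\langle f,u\rangle_\pi-H(u,\psi)=\pi\Big(\frac{f^2}\alpha\mathbf 1\{\alpha>1/n\}\Big)+\int_{1/n}^n\frac{F^2}\Gamma\,dt.$$

Monotone convergence gives $N(f)\ge U$. ∎

### A.6 Proof of Theorem 4

**The conservation law.** Let

$$\kappa(x,z)=\frac{W(x)\wedge W(z)}{W(x)\vee W(z)}.$$

The acceptance probabilities for $x\to z$ and $z\to x$ sum to $1+\kappa$. By symmetry of $S_Q$, we have $q(\alpha_Q)=\frac12\iint(1+\kappa)\,dS_Q$. Moreover,

$$\big(W(x)\wedge W(z)\big)\int_0^\infty\big(I_t(x)-I_t(z)\big)^2\,\frac{dt}{t^2}=1-\kappa(x,z).$$

By Tonelli's theorem, the second term in (9) equals $\frac12\iint(1-\kappa)\,dS_Q$. Adding the two terms proves (9).

**Part (a).** Suppose $M_-\preceq M_+$. Dirichlet forms are unchanged by adding constants, so $\mathcal E_-\ge\mathcal E_+$ on $L^2(\pi)$. Lemma A.4 with $R=1$ and $\theta=0$ gives $\alpha_-\ge\alpha_+$. Subtracting the two instances of (9),

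$$q(\alpha_--\alpha_+)+\int_0^\infty\big(\mathcal E_-(I_t)-\mathcal E_+(I_t)\big)\,\frac{dt}{t^2}=0.$$

Both integrands are nonnegative. Hence $\alpha_-=\alpha_+$ almost everywhere, and $\langle I_t,(M_+-M_-)I_t\rangle_\pi=0$ for almost every $t$. The operator $M_+-M_-$ is self-adjoint and positive semidefinite, so $(M_+-M_-)I_t=0$ for those $t$.

Choose a countable dense set of such $t$. Let $\nu_\pm^x$ be the law of $W$ under $Q_\pm(x,\cdot)$. The rejection terms in $M_+-M_-$ cancel. For almost every $x$, the two finite measures

$$\big(1\wedge w/W(x)\big)\,\nu_\pm^x(dw)$$

therefore agree on $(t,\infty)$ for all chosen $t$, and so coincide. Dividing by the positive weight gives $\nu_-^x=\nu_+^x$.

Conversely, joint calibration gives $\alpha_-=\alpha_+$. Equation (A.2) then becomes

$$\mathcal E_-(u)-\mathcal E_+(u)=\int_0^\infty\big\langle uI_t,(Q_+-Q_-)(uI_t)\big\rangle_q\,dt,\tag{A.12}$$

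which is nonnegative when $Q_-\preceq Q_+$.

**Part (b).** Joint calibration means that $\sum_ag_a(x)\sum_b\Delta(a,b)\nu_b=0$ for almost every $x$. Overlap makes $g_1,\dots,g_K$ linearly independent in $L^2(q)$. Joint calibration is therefore equivalent to the second condition in (10). By part (a), this condition is necessary, so assume it holds.

Put $\rho_a=g_a/v_a$ and $B=\operatorname{diag}(v)\Delta$. Equation (A.12) reads

$$\mathcal E_-(u)-\mathcal E_+(u)=\int_0^\infty q(uI_t\rho)^\top B\;q(uI_t\rho)\,dt.\tag{A.13}$$

Thus positive semidefiniteness of $B$ is sufficient.

For necessity, let $\Sigma=\mathbb E_q[\rho\rho^\top\mid W]$. By overlap, there is a $\sigma(W)$-measurable event $A$ of positive probability on which $\Sigma^{-1}$ exists and is bounded. For $e\in\mathbb R^K$, take the bounded function $u=\mathbf 1_A\,\rho^\top\Sigma^{-1}e$. Conditioning on $W$ gives $q(uI_t\rho)=q(\mathbf 1_AI_t)\,e$. Hence (A.13) equals

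$$e^\top Be\int_0^\infty q(\mathbf 1_AI_t)^2\,dt.$$

The integral is positive, so $M_-\preceq M_+$ forces $e^\top Be\ge0$. ∎

### A.7 Proof of Corollary 5

Let $k=\max_a\pi(g_a)/v_a$, which is at least one. Since $r_a(W)=\pi(g_a)/v_a$, we have $r_a(W_t)\le t\wedge k\le k\,(t\wedge1)$. Concavity and monotonicity of $\mu$ give $\mu(t)\ge(t\wedge1)\mu(1)$, and $\mu(1)=q(W\wedge1)=1-\varepsilon$. Substituting these bounds in (1) proves (11).

Replacing $v$ by nearby positive weights $\tilde v$ changes the KL divergence by

$$-\pi\Big(\log\sum_ag_a\tilde v_a/v_a\Big).$$

The argument of the logarithm is bounded away from zero and infinity, so we may differentiate under the integral. At a minimizer with positive weights, the partial derivatives $-\pi(g_a)/v_a$ are all equal. Since $\sum_a\pi(g_a)=1$, this gives $k=1$.

If $r_a=\pi(\cdot\mid B_a)$, then $W=\pi(B_a)/v_a$ on $B_a$, and $\alpha_1=1$. The function $1/\alpha_0=W/\mu(W)$ is largest at the largest value of $W$, where $\mu=1$. This proves the last claim. ∎

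### A.8 Two examples on the assumptions

Both examples use equally weighted uniform components on disjoint unit intervals $B_a$, with $W$ constant on each interval.

**Ordered proposals do not suffice in Theorem 2.** Take $W\propto(1,1,\eta)$ with $0<\eta<1$, and

$$T_-=\frac12\begin{pmatrix}1&0&1\\0&1&1\\1&1&0\end{pmatrix},\qquad T_+=\frac14\begin{pmatrix}3&1&0\\1&3&0\\0&0&4\end{pmatrix}.$$

Then $y^\top(T_+-T_-)y=\frac14(y_1+y_2-2y_3)^2$, so $Q_-\preceq Q_+$. Also $\alpha_+=1$ and $\alpha_-\ge1/2$. The observable $f=\mathbf 1_{B_1}-\mathbf 1_{B_2}$ satisfies $f-M_-f=\eta f/2$ and $f-M_+f=f/2$. The best constant in (2) and (3) is therefore at least $1/\eta$.

**Overlap is needed in Theorem 4(b).** Take $W=(w,w,4w,4w)$ with $w=2/5$. Let $e=(1,-1,0,0)^\top$ and $\tilde e=(0,0,1,-1)^\top$. Let every entry of $T_-$ be $1/4$, and set

$$T_+=T_-+\tfrac18\big(ee^\top+\tilde e\tilde e^\top+2e\tilde e^\top+2\tilde ee^\top\big).$$

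Both matrices are symmetric and stochastic, and the two proposals are jointly calibrated. Put $y=\sum_ae_ar_a(u)$ and $\tilde y=\sum_a\tilde e_ar_a(u)$. Equation (A.13) gives

$$\mathcal E_-(u)-\mathcal E_+(u)=\tfrac1{32}\big[w(y^2+4y\tilde y+\tilde y^2)+3w\tilde y^2\big]=\tfrac w{32}(y+2\tilde y)^2\ge0.$$

Thus $M_-\preceq M_+$, although $T_+-T_-$ is indefinite.
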